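# The Cost of Removing Loops from Succinct Plans

Claude

*Autonomous unpublished manuscript*

**Abstract**

A plan that visits a state twice can be cut short, so plans are often assumed to be loop-free. We ask whether this assumption is harmless when the plan is exponentially long and is stored as a circuit. For circuits that output the state at a given time, we prove that loops can always be avoided with a polynomial increase in size if and only if PP ⊆ P/poly. If the instances have an unused Boolean variable that can be changed freely, the exact condition becomes ⊕P ⊆ P/poly. With such a variable of three values, it becomes NP ⊆ P/poly. For circuits that output the action at a given time, the condition is PSPACE ⊆ P/poly in general and PP ⊆ P/poly for STRIPS. We also give the exact condition for every translation among Liberatore's plan representations, with and without loops.

## 1 Introduction

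Planning problems may have only exponentially long solutions. Liberatore [Lib05] proposed to store such a solution as a circuit, for example one that computes the state at time $t$ from the binary digits of $t$. His analysis supposes that no state occurs twice in a plan. This condition is also part of his formula for the existence of a small time/state circuit.

For an explicit plan the supposition costs nothing, because deleting a loop makes the plan smaller. For a circuit it may cost a great deal. Consider a plan that enumerates the interpretations of a formula and enters a marked state after each model. In the first version below, the plan waits for one step after each non-model.

**With repetitions:**

```
00  00  01  01*  10  10  11  11*  goal
```

**Without repetitions:**

```
00  01  01*  10  11  11*  goal
```

The $t$-th element of the first sequence is easy to compute. Positions in the second sequence depend on the number of models. The shorter plan may therefore need the larger circuit.

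The loops in this example are the simplest possible. In general, exponentially many loops overlap, and deleting one destroys others. Our question is the following: *if an instance has a small succinct plan, how large is its smallest loop-free succinct plan?*

Erasing loops in the order in which they are closed can produce a PSPACE-hard sequence (Theorem 1). Our main result is that a different order avoids this, and that counting is the only obstacle. **The worst-case cost of removing loops from a time/state circuit equals the circuit complexity of model counting**, up to polynomial factors and polynomial changes of the argument (Theorem 2). This statement is unconditional.

We then determine how the cost depends on what is required. Each line of Figure 1 says that a polynomial increase in size always suffices if and only if the class on the right has polynomial-size circuits.

| The circuit outputs | Instances | Required plan | Class |
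|---|---|---|---|
| states | all | loop-free | PP |
| states | all | no shortcut of at most one action | PP |
| states | all | no shortcut of at most two actions | PSPACE |
| states | with a waiting action | each state at most twice | NP |
| states | with a fixed spare component of period $p\ge2$ | loop-free | Mod$_p$P |
| states | with a fixed spare component of period 1 | loop-free | NP |
| actions | all | loop-free | PSPACE |
| actions | STRIPS | loop-free | PP |

Figure 1: The cost of removing repetitions. A spare component is an independent, strongly connected part of the state (Section 3.4).

The closest earlier results are those of [Lib05], where several translations between representations are shown to imply small circuits for NP or the inversion of one-way functions. Section 5 gives necessary and sufficient conditions for these translations, allowing them to switch to another plan of the same instance. Bäckström and Jonsson [BJ12] prove further limits on plan representations. They also show that redundant actions can be useful: solvable reversible instances have compact plans with sequential access, though not necessarily optimal ones. To our knowledge, the cost of removing loops has not been studied.

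Our lower bound by counting adapts the known hardness of ranking polynomial-time sets [GS91]. Building one plan with a section for every input is the method of [Lib05]. The main contributions are the matching upper bounds of Section 3.

## 2 Preliminaries

### 2.1 Plans and Their Representations

We use the POLYPLAN formalism of [Lib05]. An instance $P$ has $n$ Boolean variables, an initial state, a goal state, and a list of actions. An action is a circuit that maps states to states. A *plan* is a sequence of states $s_0,\dots,s_N$ from the initial state to the goal, together with actions leading from each state to the next. It is *loop-free* if its states are distinct.

We consider five representations. Each consists of $N$ in binary and a circuit, and its size is their total size.

- **TS\*:** the circuit maps $t$ to $s_t$.
- **TA\*:** the circuit maps $t$ to the action executed at time $t$.
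- **TS** and **TA:** the same two, for loop-free plans only.
- **SS:** the plan is loop-free and the circuit maps $s_t$ to $s_{t+1}$.

No starred version of SS is needed, since a next-state rule that repeats a state before the goal never reaches the goal. The remaining representation of [Lib05], which maps states to actions, is shown there to be equivalent to SS.

**Definition 1** *We write $X\Rightarrow Y$ if there is a polynomial $\pi$ such that every instance $P$ with an $X$ plan of size $k$ has a $Y$ plan of size at most $\pi(|P|+k)$.*

The two plans need not be the same. Clearly TS ⇒ TS\* and TA ⇒ TA\*. Moreover, TS ⇒ TA and TS\* ⇒ TA\*, because the action at time $t$ can be found by trying all actions on $s_t$ [Lib05].

### 2.2 Counting

PH is the polynomial hierarchy. For $p\ge2$, the class Mod$_p$P consists of the sets $\{x: f(x)\not\equiv0 \pmod p\}$ with $f\in\#\mathrm P$, and ⊕P is Mod$_2$P. The inclusion PP ⊆ P/poly holds if and only if all #P functions have polynomial-size circuits. Likewise, Mod$_p$P ⊆ P/poly holds if and only if their residues modulo $p$ do. If NP ⊆ P/poly, then PH ⊆ P/poly.

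We use three published results. In the first two, $f(x)$ is the number of strings $y$ of a given polynomial length such that $(x,y)$ belongs to a fixed language in PH.

1. The function $f$ is computable in polynomial time with a #P oracle [TW92].
2. A rational $\hat f(x)$ with $f(x)\le\hat f(x)\le(1+\delta)f(x)$ is computable deterministically, in time polynomial in $|x|$ and $1/\delta$, with an oracle in PH. This is the relativized form of [Sto85].
3. A randomized polynomial-time reduction maps unsatisfiable formulae to unsatisfiable ones, and maps satisfiable formulae, with inverse polynomial probability, to formulae with exactly one model [VV86]. Hence Mod$_p$P ⊆ P/poly implies NP ⊆ P/poly.

### 2.3 Building Instances

We describe states as tuples. Unless stated otherwise, an action leaves a state unchanged when we specify no effect for it. To *choose a string* means to spell it with the actions 0 and 1, through a tree of intermediate states that record the prefix. An object is *small* if its size is polynomial in the size of the data from which it is built.

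Fix a PSPACE-complete language with characteristic function $\Lambda$. Fix a polynomial-space machine that computes $\Lambda$ on inputs of length $r$ in exactly $\tau=2^{\mathrm{poly}(r)}$ steps. Running it on all these inputs in turn gives a sequence
$$y_t=(t,c_t),\qquad c_{t+1}=\mathrm{next}(t,c_t),\qquad 0\le t<L,$$
ending in a state $y_L$. Here next is a total polynomial-time function, and $\Lambda(x)$ can be read from $y_t$ at a time $t<L$ that is easy to compute from $x$. We call this sequence *the run*. Small circuits for $t\mapsto y_t$ imply PSPACE ⊆ P/poly.

Conversely, the states and actions of the lexicographically first shortest plan of an instance are computable in polynomial space. So **if PSPACE ⊆ P/poly, every solvable instance has a shortest plan that is small in all five representations** (compare [Lib05, Theorem 21]). We will not repeat this argument.

## 3 Sequences of States

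### 3.1 Repetition Matters

We first make the introductory example precise. Let $V(x,M)$ be a circuit with $x\in\{0,1\}^r$ and $M\in\{0,1\}^q$. Let $f(x)$ be the number of strings $M$ with $V(x,M)=1$.

**Lemma 1** *There is a small instance $\mathrm{Lock}(V)$ with a small TS\* plan that visits each state at most twice. The instance has exactly one loop-free plan. Given the length of that plan and access to its action at any time, $f$ is computable in time polynomial in $|V|$.*

*Proof.* Let $b=1+r+q$. The *block* of $(x,M)$ is the word $\#xM$, followed by an extra letter 1 if $V(x,M)=1$. Let $u$ be the concatenation of the blocks in lexicographic order.

The states are the positions of $u$, encoded as triples $(x,M,j)$ where $j$ is the offset in the block. The first position is the initial state, and the goal follows the last position. The actions are #, 0 and 1. The letter at the current position advances to the next position, and the other letters do nothing. The only loop-free plan therefore executes $u$.

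For the TS\* plan, give each block $b+1$ time points. If the block has only $b$ letters, repeat its last position. The state is then easily computed from the time.

Let $T(x)$ be the number of letters before the block of $(x,0^q)$, and let $T(2^r)=|u|$. Then
$$f(x)=T(x+1)-T(x)-b\,2^q. \tag{1}$$
The block containing a given position of $u$ is identified by moving back to the nearest # and reading $b$ letters. The blocks are sorted, so binary search finds $T(x)$. □

The usual way of removing loops costs more than counting. The *chronological erasure* of a plan [Law80] starts at $s_0$. Until it reaches the goal, it moves from its current state to the state that follows the last occurrence of the current state in the plan.

**Theorem 1** *The chronological erasure of every TS\* plan has a small TS representation if and only if PSPACE ⊆ P/poly.*

*Proof.* The $t$-th state of the erasure is computable in polynomial space, which proves one direction.

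For the other, take as states all pairs $(t,c)$ with $t<L$, the state $y_L$, a hub and a goal. The initial state is $y_0$. The action *go* leads from $(t,c)$ to $(t+1,\mathrm{next}(t,c))$, or to $y_L$ when $t=L-1$. It leads from $y_L$ to the goal. The action *back* leads to the hub, where any pair can be chosen.

Consider the plan that, for each pair $(t,c)$ in lexicographic order, executes *back*, chooses $(t,c)$, and executes *go*. One more *go* ends the plan. All rounds have the same length, so the plan has a small TS\* representation. The last occurrence of $(t,c)$ is the one in which it is chosen, and *go* is executed there. The erasure is thus the run, followed by the goal. □

### 3.2 Removing Loops by Halving

In the chronological erasure, each decision depends on all earlier ones. We instead make the first cut across the middle of the plan, in such a way that the two remaining parts cannot interact.

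Let a circuit describe a sequence $s_0,\dots,s_N$. Write $i\to j$ if $i<j$ and $s_j$ either equals $s_i$ or results from it by one action. We assume that $i\to i+1$ for all $i<N$, as is the case in a plan. We also assume that $s_0\ne s_N$, since otherwise the empty plan suffices.

**Lemma 2** *There is a set $K=\{0=k_0<k_1<\dots<k_m=N\}$ such that:*

1. *$k_u\to k_v$ holds if and only if $v=u+1$;*
2. *the states $s_{k_0},\dots,s_{k_m}$ are distinct;*
3. *given the instance, the circuit, $N$ and $t$, deciding whether $t\in K$ is in $\mathrm P^{\mathrm{NP}}$.*

*Proof.* We define sets $K(a,b)\subseteq[a,b]$ and take $K=K(0,N)$. Let $K(a,a)=\{a\}$. For $a<b$, let $z=\lfloor(a+b)/2\rfloor$. Let $i$ be the least element of $[a,z]$ with an arrow into $[z+1,b]$. It exists because $z\to z+1$. Let $j$ be the greatest element of $[z+1,b]$ with $i\to j$. Set
$$K(a,b)=K(a,i)\cup K(j,b).$$

By induction, $K(a,b)$ contains $a$ and $b$, and its arrows are exactly those between consecutive elements. Indeed, an arrow from $K(a,i)$ to $K(j,b)$ must start at $i$, by the minimality of $i$. It must then end at $j$, by the maximality of $j$. This proves the first claim.

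Suppose that $s_{k_u}=s_{k_v}$ with $u<v$. Then $k_u\to k_v$, so $v=u+1$. If $v<m$, we get $k_u\to k_{v+1}$. If $u>0$, we get $k_{u-1}\to k_v$. Both contradict the first claim. The remaining case is $s_0=s_N$, which we have excluded.

To decide whether $t\in K(a,b)$, find $i$ and $j$ by binary search with an NP oracle. Reject if $i<t<j$. Otherwise continue in the single interval that contains $t$. The interval is halved each time, so there are $O(\log N)$ rounds. □

Consecutive states of this subsequence are distinct, so they are joined by an action. The subsequence is therefore a loop-free plan, and it only remains to number its states.

Let $\lambda(k)$ be the maximum size of a smallest TS plan of $P$, over all instances $P$ that have a TS\* plan of size at most $k-|P|$. Let $\kappa(k)$ be the size of a smallest circuit that counts the models of all formulae of length at most $k$.

**Theorem 2** *There is a constant $c$ such that, for all sufficiently large $k$,*
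$$\lambda(k)\le k^c\,\kappa(k^c)\qquad\text{and}\qquad\kappa(k)\le k^c\,\lambda(k^c).$$
*Moreover, each of TS\* ⇒ TS and TS\* ⇒ TA holds if and only if PP ⊆ P/poly.*

*Proof.* By Lemma 2 and [TW92], the function $t\mapsto|K\cap[0,t]|$ is computable in polynomial time with a #P oracle. By binary search, so is $j\mapsto s_{k_j}$. Turn this computation into a circuit, and answer its polynomially many queries by circuits for model counting. This proves the first inequality.

For the second, let $x$ encode a formula of length at most $k$. Let $V(x,M)$ say that $M\in\{0,1\}^k$ is a model of this formula, padded with zeros. By Lemma 1, $\mathrm{Lock}(V)$ has a TS plan of size at most $\lambda(k^{O(1)})$. Two evaluations of its circuit determine the action at a given time. Polynomially many copies of the circuit therefore count the models.

If PP ⊆ P/poly, the first inequality gives TS\* ⇒ TS, and hence TS\* ⇒ TA. If TS\* ⇒ TA, Lemma 1 gives small circuits for counting. □

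The construction removes more than loops. An *$h$-shortcut* of a plan is a sequence of at most $h$ actions that leads from some $s_i$ to some $s_j$ and has length less than $j-i$. The 0-shortcuts are the loops.

**Theorem 3** *Fix $h\ge0$. Consider the statement that every TS\* plan can be replaced by a small TS plan without $h$-shortcuts. For $h\le1$ it is equivalent to PP ⊆ P/poly. For $h\ge2$ it is equivalent to PSPACE ⊆ P/poly.*

*Proof.* The plan of Lemma 2 has no 1-shortcuts, so the proof of Theorem 2 settles the case $h\le1$.

For $h\ge2$, take the run, starting at $y_0$, and a second path $z_0,\dots,z_{2L}$ whose last state is the goal. The action *go* advances along either path. The action *leave* leads from $(t,c)$ to $z_{2t}$. The plan $y_0,z_0,\dots,z_{2L}$ has a small TS representation.

Every loop-free plan has the form $y_0,\dots,y_t,z_{2t},\dots,z_{2L}$. If $t<L$, it takes three actions from $y_t$ to $z_{2t+2}$, whereas two suffice through $y_{t+1}$. The only plan without 2-shortcuts thus begins with the whole run. □

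### 3.3 Waiting

Exact counting was used only to number the elements of $K$. If the plan may wait, approximate numbers are enough, provided that they are accurate between *consecutive* elements. Approximating each rank separately does not ensure this. The following construction does. It is related to the consistent approximate prefix sums used in parallel algorithms [GZ95].

**Lemma 3** *Fix a rational $0<\varepsilon\le1$. There is a rational-valued function $\rho$ on $K$, computable in polynomial time with an oracle in PH, such that $\rho(k_0)=0$ and*
$$1\le\rho(k_{j+1})-\rho(k_j)\le1+\varepsilon\qquad(0\le j<m).$$

*Proof.* Let $d$ be the number of bits of $N$, and let $\delta=\varepsilon/(4d+2)$. For a dyadic interval $I\subseteq[0,2^d)$, let $w(I)=|K\cap I|$. Let $\hat w(I)$ be its approximation from [Sto85], so that $w(I)\le\hat w(I)\le(1+\delta)w(I)$.

We assign a half-open real segment to each dyadic interval. The whole interval $I$ receives $[0,(1+\delta)^d\hat w(I))$. The segment of an interval that meets $K$ is divided between its halves $I_0,I_1$, in this order, in proportion to $\hat w(I_0)$ and $\hat w(I_1)$. Intervals that miss $K$ receive empty segments.

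The fraction given to $I_i$ is within a factor $1+\delta$ of $w(I_i)/w(I)$. Along the branch leading to an element of $K$, the product of these exact ratios is $1/|K|$. The segment of this element therefore has length between $1$ and
$$(1+\delta)^{2d+1}\le e^{\varepsilon/2}\le1+\varepsilon.$$
Let $\rho(k)$ be the left end of the segment of $k$. The segments of consecutive elements of $K$ are adjacent, which gives the inequalities. Computing $\rho(k)$ follows one branch and uses rationals of polynomial length. □

The matching lower bound comes from a plan that returns to a hub whenever it meets a witness.

**Lemma 4** *Fix $h\ge1$. For every circuit $V(x,M)$ there is a small instance $\mathrm{Scan}_h(V)$ with an action that does nothing and with a small TS\* plan. Whether $V(x,M)=1$ for some $M$ is decidable in polynomial time, given $V$, $x$, and either of the following:*

1. *a TS\* plan of this instance that visits no state more than $h$ times;*
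2. *an SS plan of this instance.*

*Proof.* Let $H=(h+1)2^q$. Call $j<H$ a *witness* for $x$ if $V(x,j\bmod2^q)=1$. There are states $(x,j)$ for $0\le j\le H$, and a hub for each $x$. The initial state is $(0,0)$.

For $j<H$, the action *go* leads from $(x,j)$ to the hub of $x$ if $j$ is a witness, and to $(x,j+1)$ otherwise. It leads from $(x,H)$ to $(x+1,0)$, or to the goal after the last $x$. At the hub of $x$, a number $j$ is chosen. If $j$ is a witness, *go* then leads to $(x,j+1)$. The other choices are dead ends.

Call the hub of $x$ and the states of its choice tree *special for $x$*. They are reachable only if $x$ has a witness.

A small TS\* plan visits the pairs $(x,j)$ in order. It gives each pair a time slot of the same length, long enough for a trip through the hub, and waits during the unused time.

For the first claim, suppose that $x$ has a witness. The witnesses cut the states $(x,0),\dots,(x,H)$ into segments. Every segment but the first can be entered only through the hub. The $h+1$ *targets* $(x,i2^q)$, for $1\le i\le h+1$, lie in distinct segments other than the first. The hub is visited at most $h$ times, so some target is never visited.

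For each target, perform a binary search over time. A state belonging to some $x'\ne x$ is compared with the target by $x'$, and a state $(x,j)$ by $j$. The goal is above every target. Stop on meeting the target or a state special for $x$. No transition goes directly from below the target to above it. The search for an unvisited target must therefore meet a special state. Accept if and only if one of the searches does so.

For the second claim, if $x$ has a witness, then the plan passes through the hub of $x$ and chooses a witness there. Iterate the SS circuit from this hub, and test the number that it chooses. □

**Theorem 4** *Fix $h\ge2$, and consider the instances that have an action that does nothing. Every TS\* plan of such an instance can be replaced by a small TS\* plan that visits no state more than $h$ times if and only if NP ⊆ P/poly.*

*Proof.* Necessity follows from Lemma 4. For sufficiency, apply Lemma 3 with $\varepsilon=1$. At time $t=0,\dots,\lceil\rho(k_m)\rceil$, output $s_k$ for the greatest $k\in K$ with $\rho(k)\le t$. A half-open segment of length between 1 and 2 contains one or two integers. Each state $s_{k_j}$ thus occurs once, or twice in succession. The function is computable in polynomial time with an oracle in PH, so it has a small circuit. □

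### 3.4 Spare Components

A loop-free plan cannot wait, but it can pass time by changing a variable that has no other use. The effect of such a variable turns out to depend only on the lengths of its cycles.

**Definition 2** *A spare component is a strongly connected directed graph $G$ with at least two vertices, no self-loops, and a distinguished vertex $o$. Its period is the greatest common divisor of its cycle lengths.*

*The instance $P\times G$ has states $(s,v)$, where $s$ is a state of $P$ and $v$ is a vertex of $G$. The actions of $P$ act on $s$. For each arc $(v,v')$, a new action changes $v$ to $v'$. The initial and goal states are those of $P$, paired with $o$.*

A Boolean variable that can be changed freely has period 2. A three-valued one has period 1.

**Theorem 5** *Fix a spare component $G$ of period $p$, and consider the instances of the form $P\times G$. If $p\ge2$, then TS\* ⇒ TS holds on these instances if and only if $\mathrm{Mod}_p\mathrm P\subseteq\mathrm{P/poly}$. If $p=1$, it holds if and only if NP ⊆ P/poly.*

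*Proof.* We use two standard facts about the period. There is a map $\varphi$ from the vertices to $\mathbb Z_p$ that vanishes at $o$ and increases by one along every arc. There is also a constant $e_0$ such that every multiple $e\ge e_0$ of $p$ is the length of a closed walk at $o$.

*Necessity.* A loop-free plan of $\mathrm{Scan}_h(V)\times G$ projects to a plan of $\mathrm{Scan}_h(V)$ that visits each state at most once for each vertex of $G$. Taking $h$ to be the number of vertices, Lemma 4 gives NP ⊆ P/poly.

For $p\ge2$, consider a TS plan of $\mathrm{Lock}(V)\times G$. Each step either advances one position in $u$ or follows an arc of $G$. Binary search finds a time $t$ at which exactly $T(x)$ letters have been passed, since the states display their blocks. If $v$ is the vertex at that time, then
$$T(x)\equiv t-\varphi(v)\pmod p.$$
Equation (1) now gives $f(x)\bmod p$.

*Sufficiency.* In both cases the hypothesis implies PH ⊆ P/poly. Project the given plan to $P$, and apply Lemmas 2 and 3 with $\varepsilon=1/6$. Then $K$ and $\rho$ have small circuits. So does the map $k_j\mapsto j\bmod p$, which counts modulo $p$ the smaller inputs accepted by the circuit for $K$.

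Let $D$ be a large constant, depending only on $G$. Call $k\in K$ an *anchor* if, for some integer $i\ge0$, it is the first element with $\rho(k)\ge iD$. We schedule the anchor $k_j$ at the time
$$\theta(k_j)=\text{the least integer }t\ge\tfrac32\rho(k_j)\text{ such that }t\equiv j\pmod p.$$
In particular, $\theta(k_0)=0$.

Let $k_j$ and $k_{j+\ell}$ be consecutive anchors. Their values of $\rho$ differ by between $D-2$ and $D+2$, so $(D-2)/2\le\ell\le D+2$. The spare time between them is
$$e=\theta(k_{j+\ell})-\theta(k_j)-\ell.$$
This is a multiple of $p$. Since $\rho$ increases by between $\ell$ and $7\ell/6$ from one anchor to the other, we have
$$\ell/2-p\le e\le3\ell/4+p.$$
For $D$ large enough, this gives $e_0\le e\le\ell$.

Between the two anchors, take the $\ell$ steps from $s_{k_j}$ to $s_{k_{j+\ell}}$. Precede each of the first $e$ steps by one arc of a fixed closed walk of length $e$ at $o$. This reaches $(s_{k_{j+\ell}},o)$ exactly on schedule. After the last anchor, take the remaining steps, fewer than $D$, without moving in $G$.

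Each state $s_{k_j}$ now occurs once, or twice with different vertices of $G$. The plan is therefore loop-free. To find its state at time $t$, locate the last anchor scheduled no later than $t$, and list the next $D+2$ elements of $K$, or all the remaining ones. These are searches with an NP oracle over small circuits, so they have small circuits themselves. □

## 4 Sequences of Actions

### 4.1 POLYPLAN

A circuit that outputs actions need not know the state in which they are executed. It can try two actions without knowing which of them has an effect. This makes repetitions more powerful.

**Theorem 6** *TA\* ⇒ TA holds if and only if PSPACE ⊆ P/poly.*

*Proof.* For each $x\in\{0,1\}^r$ in turn, the instance runs the machine for $\Lambda$ under the action *go*. The state records $x$, a clock and the configuration. After $\tau$ steps, the action 0 or 1 that equals the computed answer leads to the start of the next input, or to the goal after the last input. All other actions do nothing.

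Repeating the word $\mathit{go}^\tau\,0\,1$ once for each input gives a small TA\* plan. The only loop-free plan executes $\mathit{go}^\tau\,\Lambda(x)$ for each $x$. Its action at time $x(\tau+1)+\tau$ is $\Lambda(x)$. □

### 4.2 STRIPS

A STRIPS operator is applicable when a given conjunction of literals holds, and it assigns constants to some variables. Plans use applicable operators only. Here the state can be recovered from the actions with an NP oracle.

**Theorem 7** *On STRIPS instances, TA\* ⇒ TA holds if and only if PP ⊆ P/poly.*

*Proof.* The value of a variable at time $t$ is the one assigned by the last earlier operator that affects it, or its initial value if there is none. Binary search with an NP oracle finds that operator. The set $K$ of Lemma 2 is therefore still in PH, and the upper bound of Theorem 2 applies unchanged.

For necessity, we simulate $\mathrm{Lock}(V)$ in STRIPS. Pad its action circuits to the same number $g$ of gates, with every output being a gate. Add a variable for each gate, and a program counter with one variable for each of its values. The counter is idle in the initial and goal states. An action is simulated as follows.

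1. One operator, applicable when the counter is idle, selects the action.
2. The next $g$ steps evaluate its gates. There is an operator for each gate and each assignment to the inputs of that gate.
3. The next $n$ steps copy the outputs to the state variables.
4. One step clears the gate variables and makes the counter idle.

Exactly one operator is applicable at each step after the selection. Plans of the two instances thus correspond, with each action expanded into $g+n+2$ operators.

The small TS\* plan of $\mathrm{Lock}(V)$ gives a small TA\* plan of the simulation. A loop-free plan of the simulation gives a loop-free plan of $\mathrm{Lock}(V)$, whose action at time $t$ is selected at time $t(g+n+2)$. Lemma 1 completes the proof. □

## 5 Comparison of the Representations

We can now settle every translation among the five representations. One entry uses the following statement, which is a non-uniform form of the absence of worst-case injective one-way functions [GS88].

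**(Inv)** Every circuit that computes an injective function $F$ has a circuit $F'$, of size polynomial in its own, with $F'(F(x))=x$ for all $x$.

**Theorem 8** *For POLYPLAN instances, $X\Rightarrow Y$ holds exactly under the condition in row $X$ and column $Y$ below. The name of a class stands for its inclusion in P/poly.*

| | TS | TS\* | TA | TA\* | SS |
|---|---|---|---|---|---|
| **TS** | always | always | always | always | (Inv) |
| **TS\*** | PP | always | PP | always | NP |
| **TA** | PSPACE | PSPACE | always | always | PSPACE |
| **TA\*** | PSPACE | PSPACE | PSPACE | always | PSPACE |
| **SS** | PSPACE | PSPACE | PSPACE | PSPACE | always |

*Proof.* The unconditional entries and the sufficiency of PSPACE ⊆ P/poly are in Section 2. The PP entries are Theorem 2, and TA\* ⇒ TA is Theorem 6. Four cases remain.

**TS\* to SS.** The state that follows the last occurrence of a given state can be found with an NP oracle. This is a next-state rule for the chronological erasure. Necessity is the second claim of Lemma 4.

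**TS to SS.** Let $C$ be the circuit of a loop-free plan. It is injective on $[0,N]$. With a tag bit and padding, it extends to an injective function on all inputs. Under (Inv), we recover $t$ from $s_t$ and output $C(t+1)$.

For necessity, we add a test to the construction of [Lib05, Theorem 15]. Let $F$ be injective. A state $A_x$ leads to a state that records only $y=F(x)$. There a string $x'$ is chosen, while $y$ is kept. If $F(x')=y$, the next state is $A_{x'+1}$; the other choices are dead ends. The initial state is $A_0$, and the goal follows the last $x$. Since $F$ is injective, there is exactly one loop-free plan, and it has a small TS representation. Iterating an SS circuit from the state that records $F(x)$ reveals $x$.

**SS to the others.** Modify the instance of Theorem 6 so that every action that did nothing leads instead to a dead state. The loop-free plan is now the only plan, and its next state is easy to compute. A TA\* circuit for it computes $\Lambda$. The other three representations translate into TA\*, so the same lower bound holds for them.

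**TA and TA\* to TS, TS\* and SS.** We build an instance that processes the pairs $(x,b)\in\{0,1\}^r\times\{0,1\}$ in order.

It first runs the machine on $x$, keeping $x$ and $b$. It then enters the state $[x,d]$ with $d=b\oplus\Lambda(x)$, and forgets everything else. There an action $b'\in\{0,1\}$ is chosen. The machine is run again, keeping $x$, $d$ and $b'$. If $b'\oplus\Lambda(x)=d$, the instance proceeds to the pair after $(x,b')$, or to the goal after the last pair. All these transitions, except the choice of $b'$, use *go*. Everything else leads to a dead state.

The test forces $b'=b$. The only plan thus executes $\mathit{go}^{\tau+1}\,b\,\mathit{go}^{\tau+1}$ for each pair. It is loop-free, because the two values of $b$ give different values of $d$. Hence it has a small TA representation. On the other hand, its state at a known time is $[x,\Lambda(x)]$, and the successor of $[x,0]$ records $b'=\Lambda(x)$. A small circuit of any of the three target kinds therefore gives small circuits for $\Lambda$. □

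These constructions are uniform. For the entries marked NP, PP and PSPACE, the same proofs show that the translation can be performed in polynomial time if and only if P equals the class.
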